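# Optimal Dynamic Programming for Complete Set Partitioning: A Proof by Three-Colourings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Complete Set Partitioning* problem asks for a partition of $n$ agents of maximum total value, given a real value for every non-empty subset. The classical dynamic program tries every way of splitting a subset in two. Michalak, Rahwan, Elkind, Wooldridge and Jennings [Artificial Intelligence, 2016] proved that their algorithm ODP, which tries only $(3^{n-1}-1)/2$ splits, is still exact, and that no smaller set of splits fixed in advance works for all inputs.

We give a shorter, self-contained proof. Every split appears as a pair of colour classes in exactly six colourings of the agents with three colours. Each of the $3^n-3$ non-constant colourings displays at least one split of any sufficient set, and exactly one split of ODP. Hence a single double count gives the number of splits and its optimality together. The same count handles the size-based variant used in the hybrid algorithm ODP-IP. Finally, we extend the lower bound to the number of additions in any constant-free $(\max,+)$-circuit that computes the optimal value for all real inputs.

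## 1. Introduction

In the *Complete Set Partitioning* problem, each non-empty subset of a finite set has a value, and we seek a partition whose parts have the largest sum of values. The problem arises as winner determination in combinatorial auctions [10] and as coalition structure generation in multi-agent systems [7, 11]. We are concerned with three exact algorithms for it.

- **DP**, due to Yeh [15], finds the best partition of each subset by examining all splits of that subset in two.
- **ODP**, due to Michalak et al. [4], examines a fixed family containing about a third of these splits.
- **ODP-IP** [4] runs a size-based variant of ODP alongside the tree-search algorithm IP [8].

The central theorem of [4] says that ODP's family suffices, that it has $(3^{n-1}-1)/2$ members, and that no smaller family suffices. The original proof reaches these conclusions separately. It proves by case analysis that each non-trivial partition is produced by some split in the family, and then that this split is unique. It counts the family using two bijections and the formula for Stirling numbers. A further argument gives the lower bound. It is natural to ask: *does one fact account for both the number and its optimality?*

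We show that it does, once the number is written as $(3^n-3)/6$. Our contributions are as follows.

- **A simpler proof that ODP is optimal.** We express the size of an *arbitrary* family of splits as a sum over three-colourings. Every summand is at least 1 if the family suffices, and equals 1 for ODP. The resulting proof of the full theorem (Theorem 3) uses no Stirling numbers and no case analysis on the number of parts.
- **The same count for ODP-IP.** Our identity also gives the asymptotic number of splits in the size-based variant (Theorem 5). We then recover the $O(3^n)$ bound for the hybrid in the unit-cost model.
- **A wider lower bound.** ODP minimises the number of additions among constant-free $(\max,+)$-circuits that are correct for all real inputs (Theorem 4). The main proof does not depend on this extension.

Section 2 fixes notation, Section 3 contains the main proof, and Section 4 treats the hybrid. Section 5 compares our proof with the original, Section 6 discusses related work, and Section 7 concludes. Appendix A proves the circuit bound.

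## 2. Preliminaries

We largely follow the terminology of [4]. Let $A=\{1,\dots,n\}$, with $n\ge2$, be the set of *agents*. A *coalition* is a non-empty subset of $A$, and an input $v$ assigns a real number to each coalition. The value of a collection $\pi$ of coalitions is $V(\pi)=\sum_{C\in\pi}v(C)$. A *coalition structure* is a partition of $A$ into coalitions, and it is *optimal* if it maximises $V$. We write $\Pi^A_k$ for the set of coalition structures with $k$ coalitions.

A *movement* is an unordered pair $\{B,C\}$ of disjoint coalitions. Making this movement in a partition that contains $B\cup C$ replaces that coalition by $B$ and $C$. Let $\mathcal M$ be the set of all movements. We call $M\subseteq\mathcal M$ *complete* if every coalition structure can be reached from $\{A\}$ by a sequence of zero or more movements in $M$.

For $M\subseteq\mathcal M$, the algorithm $\mathrm{DP}_M$ computes, for all coalitions $S$ in order of increasing size,

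$$
f_M(S)=\max\Big(\{v(S)\}\cup\big\{f_M(B)+f_M(C):\{B,C\}\in M,\ B\cup C=S\big\}\Big).\tag{1}
$$

Thus it evaluates each movement in $M$ once. It then performs a *traceback* from $\{A\}$: while the current partition has a coalition $S$ with $f_M(S)>v(S)$, it splits $S$ by a movement that attains the maximum in (1). The final partition is the output. We call $\mathrm{DP}_M$ *exact* if its output is optimal for every $v$.

DP is $\mathrm{DP}_{\mathcal M}$, and ODP is $\mathrm{DP}_{M^*}$, where

$$
M^*=\big\{\{B,C\}\in\mathcal M:\ B\cup C=A\ \text{ or }\ B<C<A\setminus(B\cup C)\big\}.\tag{2}
$$

Here $<$ is the lexicographic order on coalitions written as increasing lists. A pair belongs to $M^*$ if the condition holds for one of the two ways of naming its members.

## 3. The Optimality of ODP

We first restate exactness as a condition on in-degrees, and then count movements by summing in-degrees.

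### 3.1. The Link Between DP and In-Degrees

A movement $\{B,C\}$ leads to a coalition structure $CS$ precisely when $B,C\in CS$. It does so from a unique predecessor, obtained by merging $B$ and $C$. We therefore define the *in-degree* of $CS$ with respect to $M$ as

$$
d_M(CS)=\big|\{m\in M: m\subseteq CS\}\big|.
$$

**Lemma 1.** *For every $M\subseteq\mathcal M$, the algorithm $\mathrm{DP}_M$ outputs a best coalition structure among those reachable from $\{A\}$ via $M$. Moreover, the following are equivalent:*

1. *$\mathrm{DP}_M$ is exact;*
2. *$M$ is complete;*
3. *$d_M(CS)\ge1$ for every coalition structure $CS\ne\{A\}$.*

*Proof.* Put $F(\pi)=\sum_{C\in\pi}f_M(C)$. By (1), we have $V\le F$, and no movement in $M$ increases $F$. So every reachable structure has value at most $F(\{A\})=f_M(A)$. The traceback keeps $F$ constant and stops when $F=V$, so its output attains this bound.

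It follows that 2 implies 1. It also follows that 1 implies 2, because any $CS$ is the unique optimum when $v$ is $0$ on the members of $CS$ and $-1$ elsewhere.

If $M$ is complete, the last movement on a path to $CS\neq\{A\}$ shows that $d_M(CS)\ge1$. Conversely, under condition 3 we can start at any structure and merge pairs belonging to $M$ until we arrive at $\{A\}$. Reversing these merges gives a path from $\{A\}$. □

### 3.2. Counting Movements by Colourings

A *colouring* $\chi$ gives each agent one of three colours, not all of which need be used. Its non-empty colour classes form a coalition structure $CS_\chi$. Let $X$ be the set of non-constant colourings. Then $|X|=3^n-3$, and $CS_\chi\ne\{A\}$ for every $\chi\in X$.

**Lemma 2.** *For every $M\subseteq\mathcal M$,*

$$
6\,|M|=\sum_{\chi\in X}d_M(CS_\chi).\tag{3}
$$

*Proof.* The sum counts each $\{B,C\}\in M$ once for every colouring in which $B$ and $C$ are both colour classes. There are six such colourings, all non-constant: we choose one of three colours for $B$ and one of the other two for $C$, and any remaining agents must take the third. □

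### 3.3. The Main Theorem

**Theorem 3** (Michalak et al. [4]).

(a) *Every coalition structure other than $\{A\}$ has exactly one movement of $M^*$ leading to it. The set $M^*$ is complete, and ODP is exact.*

(b) *$|M^*|=\frac12(3^{n-1}-1)=|\Pi_2^A|+|\Pi_3^A|$.*

(c) *If $M\subseteq\mathcal M$ and $|M|<|M^*|$, then $M$ is not complete and $\mathrm{DP}_M$ is not exact.*

*Proof.* The lexicographic order compares disjoint coalitions by their least agents. So, with $\min\emptyset=\infty$, definition (2) says that the two members of the pair can be named so that $\min B<\min C<\min\big(A\setminus(B\cup C)\big)$. Equivalently,

$$
1\in B\qquad\text{and}\qquad\min(A\setminus B)\in C.\tag{4}
$$

In any $CS\ne\{A\}$, the first condition picks out exactly one coalition $B$, and the second then picks out exactly one coalition $C$. Thus $d_{M^*}(CS)=1$, and Lemma 1 gives (a).

Now let $M$ be complete, or equivalently let $\mathrm{DP}_M$ be exact. Every summand in (3) is at least 1 for $M$, and exactly 1 for $M^*$. Hence

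$$
6\,|M|\ \ge\ 3^n-3\ =\ 6\,|M^*|.
$$

This proves (c) and the first equality in (b). For the second equality, the structures $CS_\chi$ with $\chi\in X$ are those with two or three coalitions, and each arises from $3\cdot2=3\cdot2\cdot1=6$ colourings. □

Two further statements of [4] can now be read off. First, by (4), ODP only splits coalitions that contain both agent 1 and agent 2. Second, $d_{\mathcal M}(CS_\chi)$ equals 1 for the $3(2^n-2)$ colourings that use exactly two colours, and equals 3 on the rest of $X$. So (3) gives $|\mathcal M|=\frac12(3^n+1)-2^n$, and $|M^*|/|\mathcal M|\to\frac13$.

### 3.4. Beyond Fixed Sets of Movements

One might hope to save additions by using a recurrence of a different shape from (1). A *constant-free $(\max,+)$-circuit* is a finite sequence of gates, each of which is an input $v(C)$, the maximum of two earlier gates, or the sum of two earlier gates. The last gate is the output.

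**Theorem 4.** *A constant-free $(\max,+)$-circuit that outputs the value of an optimal coalition structure for every real-valued $v$ has at least $\frac12(3^{n-1}-1)$ sum gates. Recurrence (1) with $M=M^*$ attains this bound.*

The proof, in Appendix A, shows that the sum gates of such a circuit define a complete set of movements.

## 4. The ODP-IP Algorithm

The hybrid algorithm uses a set of movements defined by coalition sizes alone. We count this set with Lemma 2 and then bound the running time.

### 4.1. The Size-Based Version of ODP

The set in question is

$$
M^{**}=\big\{\{B,C\}\in\mathcal M:\ B\cup C=A\ \text{ or }\ \max(|B|,|C|)\le n-|B|-|C|\big\}.
$$

**Theorem 5** (Michalak et al. [4]). *The set $M^{**}$ is complete, it splits no coalition whose size is strictly between $2n/3$ and $n$, and $|M^{**}|=\frac12 3^{n-1}+o(3^n)$.*

*Proof.* As observed in [4], two smallest coalitions of any $CS\ne\{A\}$ form a member of $M^{**}$: the set of remaining agents is empty or contains a coalition at least as large as both. So $M^{**}$ is complete by Lemma 1. If a member of $M^{**}$ splits a coalition of size $s<n$, then $s\le2(n-s)$, that is, $s\le2n/3$.

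For $M^{**}$, every summand in (3) lies between 1 and 3. It equals 1 if the three colour classes have distinct sizes, since only the two smallest non-empty classes then qualify. Let $p_n$ be the probability that two specified colours are used equally often in a uniformly random colouring. At most $3p_n3^n$ colourings have two classes of equal size, so

$$
3^n-3\ \le\ 6\,|M^{**}|\ \le\ 3^n-3+6\,p_n3^n.
$$

Name the colours $-1,0,1$. Then $p_n$ is the probability that the agents' colours sum to zero, which is the constant term of $\big((z^{-1}+1+z)/3\big)^n$. By bounded convergence,

$$
p_n=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{1+2\cos\theta}{3}\Big)^n\,d\theta\ \longrightarrow\ 0.\qquad\square
$$

### 4.2. Complexity of ODP-IP

The dynamic programming component of ODP-IP initialises a table indexed by coalitions and then works in rounds $s=2,\dots,\lfloor2n/3\rfloor$. In round $s$ it evaluates the members of $M^{**}$ that split a coalition of size $s$, evaluates the splits of $A$ that have a part of size $s$, and performs at most one traceback. IP runs in parallel, and the hybrid stops as soon as either component does. As in [4], we charge constant time for generating and evaluating a movement.

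**Corollary 6** (Michalak et al. [4]). *These rounds perform $\frac12 3^{n-1}+o(3^n)$ evaluations, and ODP-IP runs in $O(3^n)$ time in this cost model.*

*Proof.* By Theorem 5, each member of $M^{**}$ that does not split $A$ is evaluated in exactly one round. There are fewer than $2^{n-1}$ splits of $A$, and each is evaluated in at most two rounds. A traceback meets fewer than $2n$ coalitions and scans fewer than $2^n$ splits of each. So initialisation and all tracebacks together cost $O(n^22^n)=o(3^n)$. Both claims now follow from the count in Theorem 5. □

## 5. Comparison with the Original Proof

None of our proofs invokes a result of [4]. The table shows what replaces each step of that article.

| Statement in [4] | Argument in [4] | Argument here |
|---|---|---|
| Theorem 6, Corollary 7 (output of $\mathrm{DP}_M$) | Recursive decomposition of reachable sets into unions of products | $F$ never increases |
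| Theorem 8, Lemma 11 (one movement into each structure) | Separate existence and uniqueness proofs, with cases on the number of coalitions and on the pair merged | Rule (4) |
| Theorem 12, Corollary 13 (numbers of movements) | Two bijections, the formula for Stirling numbers, and a binomial sum | Identity (3) |
| Theorem 14 (lower bound) | Distinctness of movements within $\Pi_2^A$, within $\Pi_3^A$ and between them, followed by Theorem 12 | Identity (3) |
| Theorem 17 (size-based count) | Fibres of a map into $\Pi_3^A$, and a sum of central binomial coefficients | Identity (3) and $p_n\to0$ |

The saving has two sources. First, a colour class may be empty, so splits of $A$ need no separate treatment, and the objects being counted are simply the non-constant words of length $n$ over three letters. Second, identity (3) holds for every set of movements, so it is proved once and serves for the exact counts, the lower bound and the asymptotic estimate.

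## 6. Related Work

DP is due to Yeh [15] and also appears in the work of Rothkopf et al. [10]. The graph whose in-degrees we use is the coalition structure graph of Sandholm et al. [11]. Rahwan and Jennings [5] showed that many splits can be omitted on the basis of size, and Rahwan et al. [6] ran that algorithm in parallel with IP. Later work, such as that of Taguelmimt et al. [14], tunes the choice of sizes across several processes.

The closest work is that of Michalak et al. [4], which contains the only earlier proof of Theorem 3 that we know of. The sets $M^*$ and $M^{**}$ are taken from it, as are three ideas: reaching a structure from the one in which two of its coalitions are merged, using structures with two or three coalitions as witnesses for the lower bound, and attributing the surplus of $M^{**}$ to ties in size. Our contribution is to count those witnesses as colourings, through one identity valid for all $M$, and to replace the case analysis of $M^*$ by (4).

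The rule of taking next the block that contains the least uncovered element is folklore. Raykov and Little [9], for instance, use it under the name *first-block rule*. Condition (4) identifies ODP as an instance of this rule, with $B$ as the set of agents already covered. The monotonicity argument in Lemma 1 is the usual potential argument for Bellman recurrences, and the integral for $p_n$ is the standard formula for the return probability of a random walk.

The method of expanding a circuit into its terms, used in Appendix A, goes back to Schnorr [12] and to Jerrum and Snir [2]. Jukna [3] surveys its use for dynamic programming. We have not seen Theorem 4 stated before. It places no restriction on algorithms outside its circuit model, such as the inclusion–exclusion algorithm of Björklund et al. [1]. See also Stoian [13] for recent work on min-sum subset convolution in time below $3^n$.

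## 7. Conclusions and Future Work

The size of any set of movements is one sixth of its total in-degree over the non-constant three-colourings. Exactness forces each of these in-degrees to be at least 1, and ODP makes them all equal to 1. This proves the optimality theorem of Michalak et al. in full, and the same identity gives their count for the size-based variant. We have not revisited IP's pruning rules or the experiments of [4].

Theorem 4 counts only additions, and its proof uses negative input values. It would be interesting to determine the minimum number of max gates, and the minimum number of additions when all values are non-negative.

## Appendix A. Proof of Theorem 4

Discard all gates that have no path to the output. To each remaining gate we assign a non-empty set of *terms*, each a non-empty multiset of coalitions:

- the input $v(C)$ has the single term $\{C\}$;
- a max gate has all the terms of its two operands;
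- a sum gate has all multiset unions of one term from each operand.

By induction, each gate computes the maximum of $V(t)$ over its terms $t$, where $V$ counts multiplicities.

*The terms of the output are exactly the coalition structures.* Fix an agent $i$ and a sign $\varepsilon\in\{-1,1\}$. Let $v(C)=\varepsilon$ if $i\in C$, and $v(C)=0$ otherwise. The optimal value is $\varepsilon$, so an output term that covers $i$ exactly $r$ times satisfies $\varepsilon r\le\varepsilon$. The two signs together give $r=1$. Hence every output term is a coalition structure. Conversely, each coalition structure is the unique optimum for some $v$, as in the proof of Lemma 1, and so must be an output term.

*All terms of a gate $g$ are partitions of one coalition $S_g$.* This holds at the output, and we work backwards. Let $g$ be an operand of a gate $h$ for which the claim holds. If $h$ is a max gate, every term of $g$ is a term of $h$. If $h$ is a sum gate, fix a term $t$ of its other operand. Every term of $g$, together with $t$, partitions $S_h$, so every term of $g$ partitions $S_h\setminus\bigcup t$.

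In particular, the operands $g,g'$ of a sum gate have disjoint coalitions, and so define a movement $\{S_g,S_{g'}\}$. Let $M$ be the set of these movements. The circuit has at least $|M|$ sum gates.

*The set $M$ is complete.* Take $CS\ne\{A\}$ and unfold one derivation of it as an output term into a tree, following one operand at each max gate and both operands at each sum gate. The leaves correspond to the coalitions of $CS$. There are at least two leaves, so the tree contains a sum gate. A deepest sum gate joins two terms $\{B\}$ and $\{C\}$ with $B,C\in CS$, so its movement is $\{B,C\}$. Hence $d_M(CS)\ge1$, and $M$ is complete by Lemma 1.

Theorem 3 now gives $|M|\ge\frac12(3^{n-1}-1)$. Finally, recurrence (1) with $M=M^*$ computes the optimal value using one sum gate per movement, and so attains the bound. □
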